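\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,square]{natbib}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\xt}{x^\dagger}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Counting the iterations of ensemble smoothers\\ for chaotic dynamics with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative ensemble smoothers are used when observations of a chaotic system are too far apart for a single Kalman update.
This paper determines how long a window $k$ iterations can bridge, in the small-noise limit, for a perfect $C^2$ model whose unstable directions are observed once per window.
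Let $\sigma$ be the size of the initial and observation errors, $\lambda>0$ the leading Lyapunov exponent, and the window a fraction $\theta<1$ of the predictability time $\lambda^{-1}\log(1/\sigma)$.
With a simple tempering schedule, $k$ iterations of ensemble randomized maximum likelihood (EnRML), or of its deterministic counterpart (IEnKS), reach the noise level whenever $\theta<1-2^{-k}$.
It suffices to have one more member than there are positive exponents.
If no exponent is zero and the prior is Gaussian, the EnRML members become independent draws from the exact posterior of the final state.
The fraction $1-2^{-k}$ is sharp for every such system: after an arbitrarily small random $C^2$ perturbation of the black-box observation operator, no method with $k$ rounds of $\sigma^{-o(1)}$ model or adjoint runs reaches the noise level beyond it.
Without tempering, a fixed number of iterations suffices for each $\theta<2/3$, but may fail to for $\theta>3/4$.
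Multiple data assimilation (ES-MDA) with fixed weights and a minimal ensemble can fail just beyond $\theta=1/2$, for any fixed number of steps.
\end{abstract}

\section{Introduction}

An iterative ensemble smoother alternates between running an ensemble through a model and correcting its initial conditions by a Kalman formula.
The runs within one iteration are parallel, but the iterations are sequential, and only a few are usually affordable.
The main examples are ensemble randomized maximum likelihood \citep[EnRML;][]{gu,chen}, the iterative ensemble Kalman smoother \citep[IEnKS;][]{sakov,bocquet}, and the ensemble smoother with multiple data assimilation \citep[ES-MDA;][]{emerick}.

This paper quantifies what each iteration gains when the model is chaotic and the noise is small.
Section~\ref{sec:questions} explains the question, and Section~\ref{sec:earlier} relates it to existing theory.
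Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:smoothers} the methods, summarized by Algorithm~\ref{alg}.
Section~\ref{sec:results} states the results, which are proved in Appendix~\ref{sec:proofs}.

\subsection{Iterating: open questions}
\label{sec:questions}

\citet{raanes} recast EnRML in ensemble coefficients, which exhibits it as the stochastic flavour of the IEnKS, and benchmarked the three smoothers on the Lorenz-96 system.
Three iterations were largely enough until the observation interval became long, at which point ten did significantly better.
For long intervals and small ensembles, the Gauss-Newton smoothers beat ES-MDA, which those authors suspected of stopping short of the optimum.

These findings raise three questions.
How does the admissible interval grow with the number of iterations?
Is the gap to ES-MDA structural?
Could some other method, perhaps with an adjoint model or a much larger ensemble, manage with fewer iterations?

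The answers below hold as the noise level $\sigma$ tends to zero, for a perfect $C^2$ model whose unstable directions are observed at the end of the window.
The first iteration covers half of the predictability time.
If the data are suitably tempered, each further iteration covers half of what remains (Theorem~\ref{th:upper}).
No black-box method with $\sigma^{-o(1)}$ runs per round can guarantee more on $C^2$ models (Theorem~\ref{th:lower}).
By contrast, with fixed weights and a minimal ensemble, there is a range of windows beyond the first half in which the later steps of ES-MDA do not improve the order of its error (Theorem~\ref{th:mda}).

\subsection{Existing theory}
\label{sec:earlier}

The closest work on long windows is that of \citet{pires} and \citet{fillion}.
They explain how chaos shrinks the basin of attraction of the cost function, which ties the usable window to the leading exponent, and they respond by introducing the observations gradually.
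Here there are no intermediate observations to introduce.
Numerical comparisons of iterative smoothers are given by \citet{evensen}.

The rigorous accuracy results known to us for chaotic systems do not let the observation interval grow as the noise vanishes.
\citet{gonzalez} treat a reduced-rank ensemble Kalman filter (EnKF) for hyperbolic systems by shadowing, an idea also used below.
\citet{sanz} prove long-time accuracy of an inflated EnKF under a squeezing condition, which they verify for frequent observations.
\citet{paulin} prove Gaussian approximation of the posterior, and convergence of Newton's method, on a fixed window.
For iterative ensemble methods, \citet{bergou} study the limit of large ensembles and vanishing finite differences, and \citet{chada} analyse continuum limits for linear models.
To our knowledge, no earlier result gives matching bounds on the number of iterations in terms of the window.

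Two ideas are borrowed from elsewhere.
Down-weighting the data in early iterations goes back to the iteratively regularized Gauss-Newton method \citep{bakushinskii}, and is familiar in history matching \citep{gao}.
Lower bounds that hide information from each successive evaluation or round are classical in root finding \citep{brent} and parallel optimization \citep{nemirovski}.

\section{The assimilation problem}
\label{sec:problem}

\subsection{Dynamics and observations}

Let $f$ be a $C^2$ diffeomorphism of $\R^M$, and $\mu$ an ergodic invariant probability measure with compact support.
Its largest Lyapunov exponent, $\lambda$, is assumed positive.
Let $\lambda_+$ be the smallest positive exponent, and $n_+$ the number of positive exponents, with multiplicity.
Write $E^u(x)$ for the sum of their Oseledets spaces, and $\Pi^u$ for the projection onto it along the other Oseledets spaces.

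The observation operator $h:\R^M\to\R^P$ is $C^2$, and \emph{$h'(x)$ is assumed injective on $E^u(x)$ for $\mu$-almost every $x$}.
These assumptions stand throughout.
Uniform hyperbolicity is not required, and zero exponents are allowed.
For example, one may take the fully observed Lorenz-96 flow, with any ergodic measure on its attractor that has a positive exponent.

\subsection{Small noise, long window}

Fix $\theta\in(0,1)$. The window has
\begin{equation}
\tau=\big\lfloor \theta\,\lambda^{-1}\log(1/\sigma)\big\rfloor
\end{equation}
steps. With $F=f^\tau$ and $\Mod=h\circ F$, the observation of the true initial state $\xt$ is
\begin{equation}
y=\Mod(\xt)+\sigma\xi,\qquad \xi\sim\Nor(0,I_P).
\end{equation}
The truth lies near a reference point $x_*\sim\mu$. Define
\begin{equation}
J=F'(x_*),\qquad H=h'(F(x_*)),\qquad \Lambda=\sigma^{-\theta},\qquad \eta=\sigma\Lambda=\sigma^{1-\theta}.
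\end{equation}
An initial error of size $\sigma$ is thus amplified by about $\Lambda$, to a forecast error of size $\eta$.

All limits are for $\sigma\to0$, with the system, $\theta$, the ensemble size and the number of iterations fixed.
For non-negative random quantities, write
\begin{equation}
a\prec b\quad\text{if}\quad \Prob(a\le\sigma^{-\varepsilon}b)\to1\ \text{ for every }\varepsilon>0 .
\end{equation}
Further, $a\asymp b$ means $a\prec b\prec a$, and $a\ll b$ means $a\prec\sigma^c b$ for some $c>0$.
For vectors and matrices, $a\approx b$ means that the norm of $a-b$ is $\ll1$.
A bound containing a free vector or time index holds simultaneously for all of its values.
An error that is $\prec\sigma$ is said to reach the noise level.

\section{The smoothers}
\label{sec:smoothers}

\subsection{Ensemble preliminaries}

Let there be $N=n+1$ members.
Fix $\omega_1,\dots,\omega_N\in\R^n$ with $\sum_j\omega_j=0$ and $\sum_j\omega_j\omega_j\tr=nI$.
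Any $N$ vectors $v_j$ can be written uniquely as $\bar v+V\omega_j$, where $V=\frac1n\sum_jv_j\omega_j\tr$, and their sample covariance is $VV\tr$.
In particular, the prior members are $x(\omega_j)$, where
\begin{equation}
x(w)=\bar x+\sigma Xw,\qquad w\in\R^n ,
\end{equation}
and $X$ holds the scaled anomalies.

\begin{defi}[Admissible prior]
The prior is admissible if the truth and all members lie at distance $\prec\sigma$ from $x_*$, the map $\Pi^uX:\R^n\to E^u(x_*)$ has a right inverse $X^\sharp$ with $\|X^\sharp\|\prec1$, and these variables are jointly independent of $\xi$ and of the perturbations $z_j$ below.
\end{defi}

The main example is the \emph{Gaussian problem}, in which $N\ge n_++1$ and, given $x_*$, the truth and the members are independent draws from $\Nor(x_*,\sigma^2I)$.
It is admissible because an $n_+\times n$ Gaussian matrix almost surely has full row rank, and no scaled quantity depends on $\sigma$.

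\subsection{The update}

Let $g(w)=[\Mod(x(w))-y]/\sigma$, and let the current ensemble have coefficients $w_j=m+T\omega_j$.
Running the model yields the affine function $\ell$ that interpolates $g$ at the $w_j$. Its slope is
\begin{equation}
Y=\Big(\tfrac1n\textstyle\sum_j g(w_j)\,\omega_j\tr\Big)T^{-1}.
\end{equation}
Draw $z_j\sim\Nor(0,I_P)$ independently, once.
For a tempering factor $s\ge1$, the updated ensemble $\hat w_j=\hat m+\hat T\omega_j$ is given by
\begin{align}
\text{EnRML:}\quad&\hat w_j=\argmin_w\ |w-\omega_j|^2+|\ell(w)/s-z_j|^2, \label{eq:enrml}\\
\text{IEnKS:}\quad&\hat m=\argmin_w\ |w|^2+|\ell(w)/s|^2,\qquad \hat T=(I+Y\tr Y/s^2)^{-1/2}. \label{eq:ienks}
\end{align}
For $s=1$, update \eqref{eq:enrml} is Algorithm~1 of \citet{raanes}, with their coefficients rescaled and the redundant one removed.
Tempering multiplies both the assumed observation error and the perturbations by $s$.
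Invertibility of $T$, which they conjectured, is not assumed here: the proofs show that it holds with probability tending to one.

Step $i$ of ES-MDA applies \eqref{eq:enrml} or \eqref{eq:ienks} with $s^2=\alpha_i$, with fresh $z_j$, and with the \emph{current} ensemble in the role of the prior.
Its weights satisfy $\alpha_i>0$ and $\sum_i1/\alpha_i=1$.

\subsection{Algorithm}

An ensemble whose final states have spread $r$ linearizes the model with an error of about $r^2$.
The next update should therefore not trust the data to better than $r^2$.
This suggests the schedule in Algorithm~\ref{alg}, which involves neither $\lambda$ nor $\tau$, and costs no extra runs.

\begin{algorithm}[H]
\caption{Tempered EnRML or IEnKS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE prior ensemble, number of iterations $k$, exponent $q\in(1,2)$
\STATE $w_j=\omega_j$ for all $j$
\FOR{$i=1,\dots,k$}
\STATE Run the model from each $x(w_j)$ and form $\ell$
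\STATE Define $s_i$ by $\sigma s_i=\sigma^{q^{i-k}}$ (so that $s_k=1$)
\STATE Update the $w_j$ by \eqref{eq:enrml} or \eqref{eq:ienks} with $s=s_i$
\ENDFOR
\RETURN the members $x(w_j)$
\end{algorithmic}
\end{algorithm}

The output is assessed at the end of the window, through
\begin{equation}
\phi_j=[F(x(w_j))-F(\xt)]/\sigma,\qquad \err=\sigma\max_j|\phi_j| .
\end{equation}
It is compared with the outcome for an exactly linear model. Let
\begin{equation}
\varphi(w)=J[x(w)-\xt]/\sigma,\qquad g_*(w)=H\varphi(w)-\xi,
\end{equation}
and let $w_j^\circ$ result from one update with $\ell=g_*$ and $s=1$.

\begin{defi}[Success]
A smoother succeeds if $\err\prec\sigma$ and the mean and covariance of the $\phi_j$ are $\approx$ those of the $\varphi(w_j^\circ)$.
For EnRML it is also required that $\phi_j\approx\varphi(w^\circ_j)$ for each $j$.
\end{defi}

\section{Results}
\label{sec:results}

\subsection{What $k$ iterations achieve}

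\begin{theo}[Attainable window]\label{th:upper}
Let the prior be admissible, and
\begin{equation}
\theta<1-2^{-k}.
\end{equation}
Then both flavours of Algorithm~\ref{alg} succeed, for any $q\in(1,2)$ with $\theta\le1-q^{-k}$.
\end{theo}

The result can be identified and cycled.
Let $K:\R^P\to E^u(F(x_*))$ be the least-squares inverse of the restriction of $H$ to that space.

\begin{theo}[Posterior sampling and cycling]\label{th:post}
Under the hypotheses of Theorem~\ref{th:upper}:
\begin{enumerate}
\item[(a)] If no exponent is zero, then $\phi_j\approx K(\xi+z_j)$ for EnRML. For the IEnKS, the $\phi_j$ have mean $\approx K\xi$ and covariance $\approx KK\tr$.
\item[(b)] If no exponent is zero and $x$ follows the exact posterior of the Gaussian problem, then the bounded-Lipschitz distance between the law of $[F(x)-F(\xt)]/\sigma$ and $\Nor(K\xi,KK\tr)$ tends to zero in probability.
\item[(c)] If $\xt=x_*$, the propagated ensemble is admissible for the next window. Hence the smoother succeeds for any fixed number of cycles, without ensemble inflation.
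\end{enumerate}
\end{theo}

By (a) and (b), the propagated EnRML members are asymptotically independent posterior draws, even for $N=n_++1$.
The usual finite-ensemble bias disappears because, over a long window, the prior becomes flat in the unstable directions and is forgotten in the stable ones.

\subsection{What no method achieves}

A lower bound requires that something about the model be learnt by running it.
Let $h_0$ satisfy the standing assumptions, and let $\psi$ be smooth and compactly supported with $\sum_{l\in\mathbb{Z}^M}\psi(x-l)^2=1$. Set
\begin{equation}\label{eq:rough}
h(x)=h_0(x)+\sum_{r\ge1}\epsilon_r\sum_{l\in\mathbb{Z}^M}a_{r,l}\,\psi(2^rx-l),\qquad \epsilon_r=c_0\,r^{-2}4^{-r},
\end{equation}
where the $a_{r,l}\sim\Nor(0,I_P)$ are independent, and $c_0\in(0,1]$ is as small as one likes.

A \emph{$k$-round method} knows $f,\mu,h_0,\sigma,x_*,y$ and the law of $h$, and may randomize.
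In each of $k$ rounds it selects at most $L$ points, and is then told $h$, $h'$ and $h''$ at those points. Here $L=\sigma^{-o(1)}$ is deterministic.
Finally, it outputs an estimate $\hat p$ of $F(\xt)$.
Each round suffices for $L$ runs of $\Mod$ with their full Jacobians.
Within this budget, the class therefore includes variational methods, particle methods, and surrogates fitted to the runs.

\begin{theo}[Optimality]\label{th:lower}
The operator \eqref{eq:rough} almost surely satisfies the standing assumptions.
In the Gaussian problem, with probabilities taken over $h$ as well, every $k$-round method has
\begin{equation}
\sigma^{2^k(1-\theta)}\prec|\hat p-F(\xt)| .
\end{equation}
In particular, none reaches the noise level if $\theta>1-2^{-k}$.
\end{theo}

Apart from the boundary values $\theta=1-2^{-k}$, the number of rounds needed for this problem is thus exactly
$\lceil\log_2\frac1{1-\theta}\rceil$.
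Algorithm~\ref{alg} attains it with $n_++1$ members and no derivatives.
The theorem concerns the $C^2$ class in which Theorem~\ref{th:upper} is proved. It does not exclude gains from higher-order interpolation of smoother models.

\subsection{Omitting the tempering}

Let $\theta_+=\lambda/(2\lambda-\lambda_+)$.
This always exceeds $1/2$, and equals $1$ if all positive exponents coincide.

\begin{theo}[Untempered smoothers]\label{th:plain}
Run $k$ iterations of EnRML or the IEnKS with $s=1$, from an admissible prior.
\begin{enumerate}
\item[(a)] The smoother succeeds if $\theta<(2^k-1)/(3\cdot2^{k-1}-1)$. These bounds are $\frac12,\frac35,\frac7{11},\dots$, and tend to $\frac23$.
\item[(b)] If $N=n_++1$, it succeeds if $\theta<\min(\theta_+,1-2^{-k})$.
\item[(c)] In the scalar Gaussian problem with $f(x)=2x$, $\mu=\delta_0$, $h(x)=x+x^2$ and $N=3$, if $\theta>3/4$, then $\err\asymp\sigma^{2(1-\theta)}\gg\sigma$ for every fixed $k$.
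\end{enumerate}
\end{theo}

Part (c) shows that the tempering cannot be dropped from Theorem~\ref{th:upper}.
The first update flattens the ensemble too much, the factor $T^{-1}$ then turns curvature into a very large spurious slope, and the later steps are negligible.

\subsection{Comparison with ES-MDA}

\begin{theo}[Fixed-weight ES-MDA]\label{th:mda}
Let the prior be admissible, $N=n_++1$, and $1/2<\theta<\theta_+$.
For either flavour of ES-MDA, with $k$ weights that do not depend on $\sigma$, the errors after the first and last steps satisfy
\begin{equation}
\sigma+\err_k\asymp\sigma+\err_1 .
\end{equation}
Moreover, $\err_k\asymp\sigma^{2(1-\theta)}\gg\sigma$ in the setting of Theorem~\ref{th:lower}, and also in the smooth example of Theorem~\ref{th:plain}(c) with $N=2$.
\end{theo}

The first step already reduces the spread to the noise level, so that the later steps regard the remaining bias as reliable prior information.
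On the same problems, untempered EnRML succeeds once $k$ is large enough, by Theorem~\ref{th:plain}(b).
This gives a precise form to the explanation suggested by \citet{raanes}.
Weights that depend on $\sigma$ or on the data \citep[e.g.][]{ivey} are not covered.

\section{Summary}

For perfect $C^2$ chaotic models, with small noise and one observation of the unstable directions per window, $k$ tempered iterations of EnRML or the IEnKS cover any fraction below $1-2^{-k}$ of the predictability time.
On this class of black-box models, neither adjoints nor $\sigma^{-o(1)}$ runs per round raise that fraction.
With a minimal ensemble, fixed-weight ES-MDA can fail just beyond one half.

The largest fraction guaranteed by the untempered smoothers has only been located between $2/3$ and $3/4$.
The results are asymptotic at fixed dimension, so they offer a mechanism for the Lorenz-96 benchmarks rather than a prediction of their scores.

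\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary}

\begin{lemm}[Curvature over the window]\label{le:curv}
We have $\|J\|\asymp\Lambda$ and $|Jv|\prec|v|+|HJv|$.
If $\rho\ge1$ is deterministic and $\rho\eta\ll1$, then, uniformly over $|x-x_*|\le\sigma\rho$,
\begin{align}
|F'(x)v-Jv|+|\Mod'(x)v-HJv|&\prec\rho\eta\,(|v|+|HJv|),\\
|F''(x)[v,v]|+|\Mod''(x)[v,v]|&\prec\Lambda|v|^2+|HJv|^2 .
\end{align}
\end{lemm}

\begin{proof}
Write $x_t=f^t(x_*)$ and $J_{t,r}=(f^{t-r})'(x_r)$, and let $E_a$ be the Oseledets space of the exponent $\lambda_a$.
The multiplicative ergodic theorem \citep[see][]{barreira} gives, for each $\varepsilon>0$, an almost surely finite $C(x_*)$ with two properties, for all $0\le r\le t$.
The Oseledets projections at $x_t$ have norm at most $Ce^{\varepsilon t}$.
The map $J_{t,r}$ stretches each vector of $E_a(x_r)$ by $e^{\lambda_a(t-r)}$, to within a factor $Ce^{\varepsilon t}$.
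For $t\le\tau$ these factors can be absorbed in $\prec$, as can $\tau$ itself.
Hence $\|J_{t,r}\|\asymp e^{\lambda(t-r)}$.

Since $x_\tau\sim\mu$, we have $\|K\|\prec1$. Also $|J(I-\Pi^u)v|\prec|v|$.
Together these give $|Jv|\prec|v|+|HJv|$.

The Oseledets components of $v$ satisfy $|v_a|\prec|v|$ and $e^{\lambda_a\tau}|v_a|\prec|Jv|$.
An exponential function of $t\in[0,\tau]$ is largest at an endpoint, so
\begin{equation}\label{eq:convex}
|J_{t,0}v|\prec|v|+|Jv|,\qquad |J_{t,0}v|^2\prec e^{-\lambda(\tau-t)}\big(\Lambda|v|^2+|Jv|^2\big).
\end{equation}

The separation $d_t=f^t(x)-x_t$ obeys $d_{t+1}=f'(x_t)d_t+O(|d_t|^2)$ while $|d_t|\le1$.
Work on the event that $\|J_{t,r}\|\le\sigma^{-\varepsilon}e^{\lambda(t-r)}$ for all $r\le t\le\tau$.
If $|d_r|\le2\sigma^{1-\varepsilon}\rho e^{\lambda r}$ for $r<t$, then variation of constants gives
$|d_t|\le\sigma^{1-\varepsilon}\rho e^{\lambda t}[1+O(\sigma^{-2\varepsilon}\rho\eta)]$.
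For small $\varepsilon$, induction yields $|d_t|\prec\sigma\rho e^{\lambda t}$.
The same bound therefore holds for $\Delta_t=f'(f^t(x))-f'(x_t)$.

Now let $u_{t+1}=(f'(x_t)+\Delta_t)u_t+b_t$, and let $u^0_t$ solve the same recursion without $\Delta_t$.
Then $u_t-u_t^0=\sum_{r<t}J_{t,r+1}\Delta_ru_r$ has norm $\prec\rho\eta\max_{r<t}|u_r|$.
Since $\rho\eta\ll1$,
\begin{equation}\label{eq:duhamel}
|u_t-u^0_t|\prec\rho\eta\max_{r\le t}|u_r^0| .
\end{equation}
Apply this first to $v_t=(f^t)'(x)v$.
It gives the bound on $F'$, and shows that $v_t$ also satisfies \eqref{eq:convex}, whose right-hand sides are non-decreasing in $t$.
Apply it next to $(f^t)''(x)[v,v]$, for which $u_0=0$ and $|b_t|=O(|v_t|^2)$.
Here $|u_t^0|\prec\sum_re^{\lambda(\tau-r)}|v_r|^2\prec\Lambda|v|^2+|Jv|^2$, which gives the bound on $F''$.
The bounds on $\Mod$ follow from the chain rule and $|d_\tau|\prec\rho\eta$.
\end{proof}

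Replacing $\rho$ by $\sigma^{-\varepsilon}\rho$ extends the lemma to points at distance $\prec\sigma\rho$.
To express it in coefficients, define
\begin{equation}
B=HJX,\qquad \|v\|_s^2=|v|^2+|Bv|^2/s^2,\qquad w_*=X^\sharp\Pi^u(\xt-\bar x)/\sigma .
\end{equation}
Then $\|B\|\prec\Lambda$ and $|JXv|\prec\|v\|_1$.
Because $x(w_*)-\xt$ has no unstable component, $|w_*|+|\varphi(w_*)|+|g_*(w_*)|\prec1$.
For $|w|\prec\rho$, the lemma gives
\begin{equation}\label{eq:g}
|g'(w)v-Bv|\prec\rho\eta\|v\|_1,\qquad |g''(w)[v,v]|\prec\eta|v|^2+\sigma|Bv|^2 .
\end{equation}
For $|w|\prec1$, integration from $\xt$ to $x(w)$ gives
\begin{equation}\label{eq:lin}
\Big|\frac{F(x(w))-F(\xt)}{\sigma}-\varphi(w)\Big|+|g(w)-g_*(w)|\prec\eta\,(1+\|w-w_*\|_1).
\end{equation}
Finally, let $\Lambda_+=\Lambda^{\lambda_+/\lambda}$, and let $S=X^\sharp J^{-1}$ on $E^u(F(x_*))$.
The unstable component of $XSp$ is $J^{-1}p$, so
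\begin{equation}\label{eq:S}
|Sp|+|JXSp-p|\prec|p|/\Lambda_+\ll|p| .
\end{equation}

\subsection{The transform matrix}

The interpolation involves $T^{-1}$, so a quantitative form of the rank preservation theorem of \citet{raanes} is needed.
The matrix $Z=\frac1n\sum_jz_j\omega_j\tr$ has independent $\Nor(0,1/n)$ entries.
With $A=Y/s$, both updates have
\begin{equation}\label{eq:T}
\hat T=(I+A\tr A)^{-1/2}Q,
\end{equation}
where $Q=I$ for the IEnKS, and $Q=Q(A)=(I+A\tr A)^{-1/2}(I+A\tr Z)$ for EnRML.

\begin{lemm}[Conditioning]\label{le:cond}
If $A$ is independent of $Z$, then $\|Q(A)\|+\|Q(A)^{-1}\|\prec1$, whatever the size of $A$.
\end{lemm}

\begin{proof}
Condition on $A$ and use its singular vectors as bases, which preserves the law of $Z$.
Row $a$ of $Q$ becomes $\cos\vartheta_a$ times the $a$-th unit vector plus $\sin\vartheta_a$ times an independent $\Nor(0,I/n)$ vector, for some angle $\vartheta_a$.
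Thus $\|Q\|\prec1$.
The entries are independent, and centred off the diagonal, so the terms in the permutation expansion of $\det Q$ are orthogonal in $L^2$.
The diagonal term alone gives $\mathbb{E}(\det Q)^2\ge n^{-n}$.

By \citet{carbery}, a non-zero polynomial $p$ of degree at most $n$ in Gaussian variables satisfies
$\Prob\big(|p|\le t(\mathbb{E}p^2)^{1/2}\big)\le Cn\,t^{1/n}$, with $C$ universal.
Hence $1\prec|\det Q|$, and $\|Q^{-1}\|\le\|Q\|^{n-1}/|\det Q|\prec1$.
\end{proof}

After the first iteration, $Y$ depends on $Z$. The next lemma handles this by comparing $Y$ with $B$, which does not.

\begin{lemm}[One update]\label{le:update}
Let $s\ge1$ be deterministic, and suppose that $|(Y-B)v|\ll s\|v\|_s$ and $|\ell(w_*)-g_*(w_*)|\prec\beta$. Then
\begin{equation}
\|\hat Tv\|_s\asymp|v|,\qquad \|\hat m-w_*\|_s\prec1+\beta/s .
\end{equation}
If $s=1$ and $\beta\ll1$, a smoother ending with this update succeeds.
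\end{lemm}

\begin{proof}
Let $R=(I+B\tr B/s^2)^{1/2}$, so that $|Rv|=\|v\|_s$, and set
\[
V=\begin{bmatrix}I\\Y/s\end{bmatrix}R^{-1},\qquad V_0=\begin{bmatrix}I\\B/s\end{bmatrix}R^{-1}.
\]
The columns of $V_0$ are orthonormal and $V\approx V_0$, so the pseudo-inverse satisfies $V^+\approx V_0\tr$.
Solving the least-squares problem gives
\[
R(\hat m-w_*)=V^+\begin{bmatrix}-w_*\\ \bar z-\ell(w_*)/s\end{bmatrix},
\]
where $\bar z$ is the mean of the $z_j$ for EnRML, and zero for the IEnKS.
For EnRML, $R\hat T=V^+\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]\approx Q(B/s)$, and Lemma~\ref{le:cond} applies.
For the IEnKS, $R\hat T\hat T\tr R=(V\tr V)^{-1}\approx I$.
This proves both bounds.

If $s=1$ and $\beta\ll1$, each of these three expressions is $\approx$ its value for $\ell=g_*$.
Success follows from $\|JXR^{-1}\|\prec1$ and \eqref{eq:lin}.
\end{proof}

\begin{lemm}[Interpolation]\label{le:interp}
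Suppose that $T$ is invertible, $\|T\|\prec1$ and $|m|\prec\rho$, with $\rho$ as in Lemma~\ref{le:curv}.
Put $e=w_*-m$ and $\delta=\eta\|T\|^2+\sigma\|BT\|^2$. Then
\begin{align}
|(Y-B)v|&\prec\rho\eta\|v\|_1+\delta|T^{-1}v|,\\
|\ell(w_*)-g_*(w_*)|&\prec\eta(1+|e|^2)+\sigma|Be|^2+\delta(1+|T^{-1}e|).
\end{align}
\end{lemm}

\begin{proof}
By \eqref{eq:g}, $g(w_j)=g(m)+g'(m)T\omega_j+r_j$ with $|r_j|\prec\delta$.
Writing $r_j=\bar r+U\omega_j$, we have $|\bar r|+\|U\|\prec\delta$ and
\[
\ell(w)=g(m)+g'(m)(w-m)+\bar r+UT^{-1}(w-m).
\]
The first bound follows from \eqref{eq:g}.
For the second, expand $g(w_*)$ about $m$, and use \eqref{eq:lin} at $w_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\label{sec:pfupper}

Say that the ensemble is \emph{at level $s$} if $\|Tv\|_s\asymp|v|$ and $\|e\|_s\prec1$.
The prior is at level $s$ for every $s\ge\Lambda$.

Suppose the ensemble is at level $s$, and is updated with a factor $s'$ such that $1\le s'\le s$ and $\sigma s^2\ll s'$.
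In Lemma~\ref{le:interp} we have $\rho=1$, $\delta\prec\eta+\sigma s^2\ll s'$, and $|T^{-1}v|\prec\|v\|_s\le\|v\|_{s'}$.
Since $\|v\|_1\le s'\|v\|_{s'}$, it gives
\[
|(Y-B)v|\ll s'\|v\|_{s'},\qquad|\ell(w_*)-g_*(w_*)|\prec\eta+\sigma s^2\ll s' .
\]
By Lemma~\ref{le:update}, the new ensemble is at level $s'$, and the smoother succeeds if $s'=1$.

Extend the schedule of Algorithm~\ref{alg} to $i=0$.
Then $s_0\ge\Lambda$ because $\theta\le1-q^{-k}$, the $s_i$ decrease to $s_k=1$, and
$\sigma s_{i-1}^2/s_i=(\sigma s_{i-1})^{2-q}\ll1$.
Induction on $i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:post}}

\paragraph{Part (a).}
For $|\omega|+|z|\prec1$, let $w^\circ$ minimize $|w-\omega|^2+|g_*(w)-z|^2$.
Comparison with $w_*$ gives $|w^\circ|+|g_*(w^\circ)|\prec1$.
As there are no zero exponents, $\varphi(w^\circ)\approx\Pi^u\varphi(w^\circ)$.
Stationarity in the direction $Sp$, together with \eqref{eq:S}, gives
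\[
|\langle H\varphi(w^\circ)-\xi-z,\;Hp\rangle|\ll|p|,\qquad p\in E^u(F(x_*)).
\]
These are the normal equations defining $K$, and $\|K\|\prec1$. Hence
\begin{equation}\label{eq:explicit}
\varphi(w^\circ)\approx K(\xi+z),
\end{equation}
which proves the claim for EnRML.
The IEnKS mean is the case $\omega=0$, $z=0$.
Its coefficient covariance is $(I+B\tr B)^{-1}=\Gamma\Gamma\tr$, where $\Gamma$ is the linear part of $(\omega,z)\mapsto w^\circ$.
By \eqref{eq:explicit}, $JX\Gamma\approx[0,\ K]$, as required.

\paragraph{Part (b).}
Put $u=(x-\xt)/\sigma$, $u_0=(x_*-\xt)/\sigma$ and $G(u)=[\Mod(x)-y]/\sigma$.
The posterior density is proportional to $\exp(-\frac12|u-u_0|^2-\frac12|G(u)|^2)$.
Change variables to $a=(I+J\tr H\tr HJ)^{1/2}u$.
Replacing $G(u)$ by $HJu-\xi$ turns this expression into $\exp(-\frac12|Va-b|^2)$, where $V$ is an isometry and $b=(u_0,\xi)$ is standard Gaussian.
The latter has integral at least $e^{-|b|^2/2}$.

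For $|u|\le\sigma^{-\varepsilon}$ with $\varepsilon$ small, Lemma~\ref{le:curv} shows that the replacement changes $G$ by $\ll|a|$.
There the two expressions differ by at most
$o(1)\,|a|(|a|+|b|)\exp(-\frac12(|a|/2-|b|)_+^2)$,
whose integral tends to zero in probability.
The remaining region has vanishing mass for both, because of the prior factor, the Jacobian being $\prec\Lambda^M$.
The two normalized laws therefore merge in total variation.

Under the Gaussian law, $|a|$ is bounded in probability, so $[F(x)-F(\xt)]/\sigma\approx Ju$.
That law is also the law of the minimizer of $|u-u_0-\omega|^2+|HJu-\xi-z|^2$ for standard Gaussian $\omega$ and $z$.
The argument for \eqref{eq:explicit}, with $\bar x=x_*$ and $X=I$, gives $Ju\approx K(\xi+z)$.

\paragraph{Part (c).}
The new reference point $F(x_*)$ has law $\mu$, and the members are at distance $\prec\sigma$ from it.
By \eqref{eq:lin}, their scaled anomalies are $\tilde X\approx JXT$.
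The final ensemble is at level $1$, so $|T^{-1}Sp|\prec\|Sp\|_1\prec|p|$.
By \eqref{eq:S}, $\Pi^u\tilde XT^{-1}S\approx I$ on $E^u(F(x_*))$.
Thus $\Pi^u\tilde X$ has a right inverse of norm $\prec1$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

On a compact set, the largest coefficient of level $r$ in \eqref{eq:rough} has expectation $O(\sqrt r)$.
Since $\sum_r\epsilon_r4^r\sqrt r<\infty$, the series converges locally in $C^2$, almost surely and in mean.
The Gram determinant of $h'(x)$ on $E^u(x)$ is a polynomial in a Gaussian matrix, and is non-zero at the mean $h_0'(x)$.
It is therefore almost surely non-zero, and Fubini's theorem gives the first claim.

\paragraph{Reduction to a curve.}
Fix a small $\varepsilon>0$.
Write $\xt=x_*+\sigma(u^\perp+\nu v_1)$, where $v_1$ is a leading right singular vector of $J$ and $u^\perp\perp v_1$.
Then $\nu$ is standard Gaussian and independent of $(x_*,u^\perp)$.
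Set $t=\sigma\|J\|\nu$ and $\gamma(t)=F(\xt)$.

Fix $\nu_0>0$, and let $\Delta$ be the power of two in $[\nu_0\sigma\|J\|,2\nu_0\sigma\|J\|)$.
On $\{|\nu|\le\nu_0\}$, the law of $t$ is at most a constant times the uniform law on $[-\Delta,\Delta)$.
As $\nu_0$ is arbitrary, it suffices to prove the theorem for uniform $t$.
By Lemma~\ref{le:curv}, $\gamma'(t)\approx Jv_1/\|J\|$ on this interval.
So, with probability tending to one, $\gamma$ is bi-Lipschitz with constant $2$, stays in a fixed compact set, and $\Delta\ge\sigma^\varepsilon\eta$.
Condition on such $(x_*,u^\perp)$, and on the method's own randomness.

\paragraph{Hiding the fine scales.}
Let $I_r$ be the dyadic interval of length $2^{-r}$ containing $t$, intersected with $[-\Delta,\Delta)$.
Call the term $(r,l)$ of \eqref{eq:rough} \emph{near} if its support meets $\gamma(I_r)$.
Take two independent Gaussian arrays $a$ and $b$, independent of $t$.
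Build $h$ using $a$ for the near terms and $b$ for the others.
Given $t$, the coefficients are still independent standard Gaussians, so $(t,h)$ has the correct law.

Let $h^{(r)}$ be built in the same way, except that $b$ is used for all terms of level at least $r$.
For a constant $C_1$ depending only on $\psi$,
\begin{equation}\label{eq:agree}
h^{(r)}=h\quad\text{outside the closed ball of radius $C_12^{-r}$ about $\gamma(t)$.}
\end{equation}
Let $\mathcal{O}_r$ consist of $b$, $I_r$, the levels of $a$ below $r$, and $y$.
It determines $h^{(r)}$, and also $\mathcal{O}_{r'}$ for $r'<r$.

\paragraph{The accuracy available from $\mathcal{O}_r$.}
Every term that is non-zero at $\gamma(t)$ is near. Hence $y=\Psi(t)+\zeta$, where $\Psi$ is $\gamma$ followed by the sum of $h_0$ and the levels below $r$ formed with $a$.
The Lipschitz constant of $\Psi$ has bounded expectation.
Because $\sum_l\psi(\cdot-l)^2=1$, the remainder $\zeta$ is Gaussian with covariance $(\sigma^2+\sum_{r'\ge r}\epsilon_{r'}^2)I$, independently of $t$, $b$ and the lower levels of $a$.

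Given the components of $\mathcal{O}_r$ other than $y$, the parameter $t$ is uniform on $I_r$, whose length is at least $\delta_r=\min(\Delta,\epsilon_r)$.
Shifting an interval and a Gaussian mean shows that the laws of $(\mathcal{O}_r,t)$ and $(\mathcal{O}_r,t+d)$ differ by at most $C|d|/\delta_r$ in total variation.

Let $p$ be any point determined by $\mathcal{O}_r$, and $\gamma(\hat t)$ a closest point to it on the closed curve.
If $|p-\gamma(t)|\le\rho$, then $|\hat t-t|\le4\rho$.
The events $\{|\hat t-t-9\rho j|\le4\rho\}$, for $0\le j<j_0$, are disjoint, and their probabilities differ by at most $C\rho j_0/\delta_r$.
The first therefore has probability at most $1/j_0+C\rho j_0/\delta_r$.
Optimizing $j_0$ gives
\begin{equation}\label{eq:anti}
\Prob(|p-\gamma(t)|\le\rho)\le C(\rho/\delta_r)^{1/2}.
\end{equation}

\paragraph{The rounds.}
Choose integers $r_0<\dots<r_{k+1}$ such that, to within constant factors, $4^{-r_0}=\eta$ and $2^{-r_{i+1}}=\sigma^{2\varepsilon}4^{-r_i}$.
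They are $O(\log(1/\sigma))$, so $\delta_{r_i}$ is at least a constant times $\sigma^\varepsilon4^{-r_i}$.
By \eqref{eq:anti}, a point determined by $\mathcal{O}_{r_i}$ falls within $C_12^{-r_{i+1}}$ of $\gamma(t)$ with probability $O(\sigma^{\varepsilon/2})$.

Simulate the method with the true $y$, but answer round $i$ using $h^{(r_i)}$.
The points selected in round $i$ are then determined by $\mathcal{O}_{r_{i-1}}$, and the output by $\mathcal{O}_{r_k}$.
Except with probability $O((kL+1)\sigma^{\varepsilon/2})\to0$, all points of each round $i$ are farther than $C_12^{-r_i}$ from $\gamma(t)$, and the output is farther than $C_12^{-r_{k+1}}$.
On this event, \eqref{eq:agree} shows by induction that the simulation coincides with the real run.
Finally, $2^{-r_{k+1}}$ is at least a constant times $\sigma^{2^{k+2}\varepsilon}\eta^{2^k}$, and $\varepsilon$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{th:plain}}

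For $\theta<1/2$, Section~\ref{sec:pfupper} applies with the levels $\Lambda,1,\dots,1$.
Assume therefore that $\theta\ge1/2$, and put $\kappa=\sigma\Lambda^2\ge1$.
Subscripts on $T$, $e$, $Y$ and $\ell$ count completed updates.
For the prior, Lemma~\ref{le:interp} gives
\begin{equation}\label{eq:first}
|(Y_0-B)v|\prec\kappa|v|,\qquad|\ell_0(w_*)|\prec\kappa .
\end{equation}

\paragraph{Part (a).}
Here $\theta<2/3$, so $\eta\kappa\ll1$ and $\sigma\kappa^2=\eta^2\kappa\ll\eta$.
Since $Y_0$ is independent of $Z$, Lemma~\ref{le:cond} and \eqref{eq:T} give $|T_1^{-1}v|\asymp|v|+|Y_0v|$.
With \eqref{eq:first}, this yields
\[
\|T_1\|\prec1,\qquad\|BT_1\|\prec\kappa,\qquad|T_1^{-1}v|\prec\kappa\|v\|_1 .
\]
Comparing the cost of the new mean with that of $w_*$ gives $|e_1|+|Y_0e_1|\prec\kappa$.
Hence $|T_1^{-1}e_1|\prec\kappa$ and $|Be_1|\prec\kappa^2$.
Lemma~\ref{le:interp}, with $\rho=\kappa$ and $\delta\prec\eta$, now gives
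\begin{equation}\label{eq:plain}
|(Y_i-B)v|\prec\eta b_i\|v\|_1,\qquad|\ell_i(w_*)-g_*(w_*)|\prec\eta b_i^2
\end{equation}
for $i=1$, with $b_1=\kappa$.

If \eqref{eq:plain} holds with $1\le b_i\le\kappa$, Lemma~\ref{le:update} gives $\|T_{i+1}v\|_1\asymp|v|$ and $\|e_{i+1}\|_1\prec b_{i+1}$, where $b_{i+1}=\max(1,\eta b_i^2)\le\kappa$.
Lemma~\ref{le:interp}, with $\rho=b_{i+1}$, then gives \eqref{eq:plain} for $i+1$.
Thus $\eta b_i=\max(\eta,(\eta\kappa)^{2^{i-1}})$.
The $k$-th update succeeds if $\eta b_{k-1}^2\ll1$, that is, if $2^{k-1}(2-3\theta)>1-\theta$.
This is the stated condition.

\paragraph{Part (b).}
Now $\Pi^uX$ is invertible, so
$|v|\prec|\Pi^uJXv|/\Lambda_+\prec\|v\|_1/\Lambda_+$.
The condition $\theta<\theta_+$ says that $\kappa\ll\Lambda_+$.
By \eqref{eq:first}, Lemma~\ref{le:update} therefore applies already to the first update, after which
\begin{equation}\label{eq:state}
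\|Tv\|_1\asymp|v|,\qquad\|e\|_1\prec\kappa .
\end{equation}
Whenever \eqref{eq:state} holds, we have $|e|\ll1$ and $\delta\prec\eta/\Lambda_+^2+\sigma$, so that $\delta\kappa\prec\eta$.
Lemma~\ref{le:interp}, with $\rho=1$, then gives
\begin{equation}\label{eq:minimal}
|(Y-B)v|\prec\eta\|v\|_1,\qquad|\ell(w_*)-g_*(w_*)|\prec\eta+\sigma\|e\|_1^2 .
\end{equation}
By Lemma~\ref{le:update} and induction, \eqref{eq:state} persists and $\sigma\|e_i\|_1\prec\sigma+\eta^{2^i}$.
The $k$-th update has $\beta=\eta+\eta^{2^k}/\sigma\ll1$.

\paragraph{Part (c).}
Fix the underlying standard Gaussian variables outside a null set, and let $\sigma\to0$.
Take $\Lambda=2^\tau$ and $\eta=\sigma\Lambda$, which changes them by bounded factors.
Let $p=F(\xt)+O(\sigma)$ be the small root of $h(p)=y$, and $\pi(w)=[F(x(w))-p]/\eta$. Then
\[
g=\Lambda(c\pi+\eta\pi^2),\qquad c=1+2p\to1,
\]
and $\pi$ converges to a non-constant affine function $\pi_0$ on $\R^2$, with slope $X$.

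Let $D$ be the affine interpolant of $\pi_0^2$ at the $\omega_j$.
It is not constant on the line $\{\pi_0=0\}$.
Otherwise it would be an affine function of $\pi_0$, and a quadratic would have the three distinct roots $\pi_0(\omega_j)$.
The orthogonal projections $\omega_j^0$ of the $\omega_j$ onto this line are distinct, so the numbers $D_j=D(\omega_j^0)$ are distinct.

We claim that every interpolant has the form $\ell=\varrho\,(\pi+\eta\tilde D)$, with $|\varrho|\ge\Lambda/2$ and $\tilde D$ an affine function tending to $D$.
This holds initially, with $\varrho=c\Lambda$.
Given this form, $|Y|\to\infty$, and the update has $\hat w_j\to\omega_j^0$.
The values $\zeta_j=\ell(\hat w_j)$ tend to $z_j$ for EnRML.
For the IEnKS they tend, up to a common sign, to $X\omega_j/|X|$.
In both cases the limit is linearly independent of $(1,1,1)$ and $(D_j)$.
Since $\eta\Lambda\to\infty$,
\begin{equation}\label{eq:stall}
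t_j:=\pi(\hat w_j)/\eta=\zeta_j/(\eta\varrho)-\tilde D(\hat w_j)\to-D_j .
\end{equation}
We may thus write $t_j^2=a_1\zeta_j+a_2t_j+a_3$ with bounded coefficients.
Moreover, $|a_1|$ is bounded away from zero, because the $D_j$ are distinct.
The next interpolant is therefore
\[
\Lambda\eta^3a_1\,\ell+\Lambda(c+\eta^2a_2)\,\pi+\Lambda\eta^3a_3 .
\]
For $\theta>3/4$ we have $\Lambda\eta^3\to\infty$.
As also $\eta|\varrho|\to\infty$, this has the claimed form, with $\varrho$ multiplied by $\Lambda\eta^3a_1(1+o(1))$.
Hence \eqref{eq:stall} holds after every update, and $\err/\eta^2\to\max_j|D_j|>0$. \qed

\subsection{Proof of Theorem~\ref{th:mda}}

The first step is an update with the constant factor $s=\sqrt{\alpha_1}$, so it yields \eqref{eq:state} as before.
Suppose that \eqref{eq:state}, and hence \eqref{eq:minimal}, holds before a later step.
In the coordinates $T^{-1}(w-m)$, that step is the usual update with $A=YT/s$.
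Here $\|A\|\prec1$, and $A$ is independent of the fresh perturbations.
The normal equations give
\[
\hat T=T(I+A\tr A)^{-1/2}Q,\qquad
(I+A\tr A)\,T^{-1}\hat e=T^{-1}e+A\tr[\ell(w_*)/s-\bar z],
\]
where $\hat e=w_*-\hat m$.
By Lemma~\ref{le:cond}, $\|\hat Tv\|_1\asymp|v|$.
By \eqref{eq:minimal} and $\sigma\kappa=\eta^2$, we have $|\ell(w_*)|\prec1+\eta^2\|e\|_1$.
Since $I+A\tr A$ and its inverse have norm $\prec1$, it follows that $1+\|\hat e\|_1\asymp1+\|e\|_1$.
In particular, \eqref{eq:state} persists.

Under \eqref{eq:state}, equation \eqref{eq:lin} gives $1+\err/\sigma\asymp1+\|e\|_1$.
This proves the first claim, and also $\err_1\prec\eta^2$.
As $\sigma\ll\eta^2$, it remains to show that $\eta^2\prec\err_1$ in the two settings.
For the operator \eqref{eq:rough}, this is Theorem~\ref{th:lower} with one round.
In the smooth example with $N=2$, the calculation \eqref{eq:stall} applies to the first step, with $D_j=-\pi_0(\omega_1)\pi_0(\omega_2)\neq0$. \qed

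\end{document}
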